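\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\supp}{supp}

\title{On the Limit Formula for the Mean Stability of Switched Linear Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the $L^p$-norm joint spectral radius of a compactly supported probability distribution on real square matrices tends, as $p\to\infty$, to the joint spectral radius of its support. Ogura and Martin obtained this formula under a cone condition and a condition on the singular part of the distribution. Morris removed both conditions by means of a Bochi-type inequality. Our proof covers the general case and rests on two elementary facts: the unit sphere of a finite-dimensional space is compact, and a matrix product is linear in each factor. It also gives an error of order $(\log p)/p$ when small balls centered in the support have probability bounded below by a constant times a power of their radius.
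\end{abstract}

\section{Introduction}

This paper is concerned with the switched linear system
\begin{equation}\label{eq:system}
\Sigma_\mu : x(k) = A_k x(k-1),\quad k=1,2,\dotsc,
\end{equation}
whose coefficient matrices are drawn independently from a distribution $\mu$ with compact support $\cM$. The growth of the $p$th mean of the state is measured by the $L^p$-norm joint spectral radius $\rho_{p,\mu}$ \cite{Protasov,OM13}. The growth under the worst switching in $\cM$ is measured by the joint spectral radius $\hat\rho(\cM)$ \cite{Jungers}. The two are connected by the limit formula of Ogura and Martin \cite[Sec.~IV]{OM}:
\begin{equation}\label{eq:limit}
\lim_{p\to\infty}\rho_{p,\mu}=\hat\rho(\cM).
\end{equation}

For a finite $\cM$ the formula is classical \cite{Protasov,BN}, since each switching sequence of length $k$ then has probability at least $\delta^k$ for a fixed $\delta>0$. For an infinite $\cM$ the worst sequence may have probability zero, and small changes in the factors of a long product may cause cancellation. In \cite{OM} cancellation is excluded by assuming that $\cM$ preserves a proper cone. It is also assumed that the singular part of $\mu$ is a finite sum of point masses. The complete proof \cite[Theorem~4.1]{OM14} uses norms adapted to the cone, an approximation of $\cM$ from inside, and the continuity of the joint spectral radius in the Hausdorff metric. An earlier version of the formula, for invertible matrices under strong irreducibility, is due to Guivarc'h and Le~Page \cite{GL} and comes from the study of transfer operators.

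The closest work to ours is that of Morris \cite[Theorem~2.8]{Morris}, who proved \eqref{eq:limit} for every compactly supported $\mu$. His is the simplest earlier proof that we know. It deduces the formula from the main inequality of his paper \cite[Theorem~1.2]{Morris}, an analogue for $\rho_{p,\mu}$ of Bochi's inequality \cite{Bochi}. That inequality in turn requires a norm adapted to $\mu$, John's ellipsoid theorem, and an estimate for products of matrices under a change of basis.

We prove \eqref{eq:limit} in the same generality without any of these tools. First, by compactness, the $L^p(\mu)$ norm of every linear functional of \emph{one} matrix is at least $c_p$ times its largest absolute value on $\cM$, where $c_p\to1$. Second, an entry of a product is linear in each factor. The factors of a worst product can therefore be replaced by random ones, one at a time, at the cost of a factor $c_p$ each. This gives
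\begin{equation*}
c_p\,\hat\rho(\cM)\le\rho_{p,\mu}\le\hat\rho(\cM).
\end{equation*}
Both devices are familiar elsewhere. The first is the argument of Dini's theorem; see \cite{Barvinok} for quantitative norm comparisons of this kind. The second is the usual tensorization of a moment inequality, as in multilinear Khintchine inequalities \cite{Bonami}. The plan of losing a fixed amount for each factor already appears in \cite{OM}. What we add, and have not found in the literature, is that comparing norms of linear functionals carries out this plan with no positivity at all.

The paper \cite{OM} also contains a converse Lyapunov theorem. We include a short proof of it without its parity and cone assumptions, but claim no novelty there: the argument is the standard one found in \cite{OM14,Morris}. The results of \cite{OM} on Markovian switching are not considered.

We proceed as follows. Section~\ref{sec:stability} fixes the stability notions, and Section~\ref{sec:lyapunov} treats the converse Lyapunov theorem. Section~\ref{sec:limit}, which does not depend on Section~\ref{sec:lyapunov}, proves the limit formula and its corollaries. Section~\ref{sec:rate} estimates the speed of convergence.

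\subsection{Mathematical Preliminaries}

We write $|x|$ for the Euclidean norm of a vector. For a matrix $X$ we write $\norm{X}$ for the \emph{largest absolute value of its entries}, $\rho(X)$ for its spectral radius, and $X^{\otimes p}$ for its $p$th Kronecker power. The exponent $p\ge1$ is real, except that it is an integer wherever Kronecker powers occur.

Throughout, $\mu$ is a Borel probability distribution on $\R^{d\times d}$ whose support $\cM=\supp\mu$ is compact. Thus $\mu(\cM)=1$, and every open set meeting $\cM$ has positive measure. The random matrices $A,A_1,A_2,\dotsc$ are independent with distribution $\mu$, and we set $P_k=A_k\dotsm A_1$ and $P_0=I$.

A closed convex cone $K\subset\R^d$ is \emph{proper} if it has nonempty interior and contains no line. Its dual $K^*=\{u: u^\top x\ge0\text{ for all }x\in K\}$ is then proper as well. Cones play no part in the proof of the main theorem.

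\section{Stability of Switched Linear Systems}\label{sec:stability}

This section recalls the two growth rates in \eqref{eq:limit} and the corresponding notions of stability.

\begin{definition}
Let $r_k=\max\{\norm{M_k\dotsm M_1}:M_1,\dotsc,M_k\in\cM\}$. The \emph{$p$-radius} of $\mu$ and the \emph{joint spectral radius} of $\cM$ are
\begin{equation*}
\rho_{p,\mu}=\lim_{k\to\infty}E[\norm{P_k}^p]^{1/(pk)},\qquad
\hat\rho(\cM)=\lim_{k\to\infty}r_k^{1/k}.
\end{equation*}
\end{definition}

With an operator norm in place of $\norm{\cdot}$, the sequences $E[\norm{P_k}^p]$ and $r_k$ are submultiplicative, so the limits exist. By the equivalence of norms they exist, and have the same values, for every norm.

\begin{definition}
The system $\Sigma_\mu$ is \emph{$p$th mean stable} if there are $C,\beta>0$ with
\begin{equation}\label{eq:stable}
E[|P_kx|^p]\le Ce^{-\beta k}|x|^p
\end{equation}
for all $x\in\R^d$ and $k\ge0$. The deterministic system
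\begin{equation*}
\Sigma_\cM: x(k)=M_kx(k-1),\quad M_k\in\cM,
\end{equation*}
is \emph{absolutely asymptotically stable} if all its trajectories tend to zero.
\end{definition}

The following standard fact is used only to translate the limit formula into a statement about stability.

\begin{proposition}[\cite{BW,Jungers}]\label{prop:aas}
For a compact set $\cM$, the system $\Sigma_\cM$ is absolutely asymptotically stable exactly when $\hat\rho(\cM)<1$.
\end{proposition}

\section{Converse Lyapunov Theorem}\label{sec:lyapunov}

A \emph{Lyapunov function} for $\Sigma_\mu$ is a continuous positive definite function $V$ on $\R^d$ such that $E[V(Ax)]\le\gamma V(x)$ for some $\gamma\in[0,1)$ and all $x$. It is \emph{homogeneous of degree $p$} if $V(tx)=t^pV(x)$ for $t\ge0$.

In \cite[Sec.~III]{OM} the next theorem is proved when $p$ is even or a cone condition holds. The general statement and the construction below are those of \cite[Proposition~5.5]{OM14} and \cite[Lemma~3.3]{Morris}, with the weights left out.

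\begin{theorem}\label{thm:lyapunov}
Let $\mu$ have compact support and let $p\ge1$. Then $p$th mean stability of $\Sigma_\mu$ is equivalent to the existence of a Lyapunov function that is homogeneous of degree $p$.
\end{theorem}

\begin{proof}
Given such a $V$, let $C_1,C_2>0$ be its minimum and maximum on the unit sphere. Then
\begin{equation*}
C_1E[|P_kx|^p]\le E[V(P_kx)]\le\gamma^kV(x)\le C_2\gamma^k|x|^p,
\end{equation*}
which gives \eqref{eq:stable}.

Conversely, assume \eqref{eq:stable} and put $V(x)=\sum_{k\ge0}E[|P_kx|^p]$. The terms are continuous and the series converges uniformly on bounded sets. Hence $V$ is continuous and homogeneous of degree $p$, and $|x|^p\le V(x)\le D|x|^p$ with $D=C/(1-e^{-\beta})$. Since $P_kA$ has the same distribution as $P_{k+1}$,
\begin{equation*}
E[V(Ax)]=V(x)-|x|^p\le(1-1/D)V(x).\qedhere
\end{equation*}
\end{proof}

\section{Limiting Behavior of the $p$-Radius}\label{sec:limit}

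For a linear functional $f\colon\R^{d\times d}\to\R$ put
\begin{equation*}
\norm{f}_p=E[|f(A)|^p]^{1/p},\qquad \norm{f}_\infty=\max_{M\in\cM}|f(M)|.
\end{equation*}
Let $c_p$ be the largest number in $[0,1]$ such that
\begin{equation}\label{eq:cp}
\norm{f}_p\ge c_p\norm{f}_\infty\quad\text{for every linear $f$}.
\end{equation}
No product of matrices enters this definition. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\mu$ be any probability distribution on $\R^{d\times d}$ with compact support $\cM$. Then
\begin{equation}\label{eq:sandwich}
c_p\,\hat\rho(\cM)\le\rho_{p,\mu}\le\hat\rho(\cM)
\end{equation}
for every $p\ge1$, and $\lim_{p\to\infty}\rho_{p,\mu}=\hat\rho(\cM)$.
\end{theorem}

The consequences drawn in \cite[Sec.~IV]{OM} then hold with no condition on the singular part of $\mu$. The first concerns stability and needs no cone either.

\begin{corollary}\label{cor:stability}
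Let $\mu$ have compact support $\cM$. The following are equivalent:
\begin{enumerate}
\item $\Sigma_\cM$ is absolutely asymptotically stable;
\item there is $\gamma\in(0,1)$ such that $E[|P_kx|^p]^{1/p}=O(\gamma^k)$ as $k\to\infty$, for each positive integer $p$ and each $x\in\R^d$.
\end{enumerate}
\end{corollary}

The second contains the formulas of \cite{BN} and \cite{XX} for finite sets.

\begin{corollary}\label{cor:kronecker}
Let $\mu$ have compact support $\cM$. Then
\begin{equation*}
\hat\rho(\cM)=\limsup_{p\to\infty}\rho(E[A^{\otimes p}])^{1/p},
\end{equation*}
and the sequence converges to $\hat\rho(\cM)$ along even $p$. If the matrices in $\cM$ preserve a common proper cone, then the whole sequence converges.
\end{corollary}

The proof of Theorem~\ref{thm:main} uses one lemma.

\begin{lemma}\label{lem:dini}
$c_p\to1$ as $p\to\infty$.
\end{lemma}

\begin{proof}
The restrictions of the linear functionals to $\cM$ form a finite-dimensional space normed by $\norm{\cdot}_\infty$, so its unit sphere $S$ is compact. Fix $0<\theta<t<1$. The sets
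\begin{equation*}
U_p=\{f\in S:\norm{f}_p>\theta\}
\end{equation*}
are open in $S$, because $\norm{f-g}_p\le\norm{f-g}_\infty$, and they increase with $p$. They also cover $S$. Indeed, for $f\in S$ the open set $\{|f|>t\}$ meets $\cM$ and so has measure $\delta>0$, whence $\norm{f}_p\ge t\delta^{1/p}>\theta$ for large $p$. Therefore $U_p=S$, and so $c_p\ge\theta$, for all large $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $M_1,\dotsc,M_k\in\cM$ and an entry $F(X_1,\dotsc,X_k)$ of the product $X_k\dotsm X_1$ such that $|F(M_1,\dotsc,M_k)|=r_k$. For $0\le j\le k$ put
\begin{equation*}
a_j=E\bigl[|F(A_1,\dotsc,A_j,M_{j+1},\dotsc,M_k)|^p\bigr].
\end{equation*}
Let $j\ge1$. When $A_1,\dotsc,A_{j-1}$ are held fixed, the map
\begin{equation*}
f(X)=F(A_1,\dotsc,A_{j-1},X,M_{j+1},\dotsc,M_k)
\end{equation*}
is linear, so \eqref{eq:cp} gives $\int|f|^p\,d\mu\ge c_p^p\,|f(M_j)|^p$. Averaging over $A_1,\dotsc,A_{j-1}$, which are independent of $A_j$, we get $a_j\ge c_p^p\,a_{j-1}$. Since $a_0=r_k^p$,
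\begin{equation*}
c_p^{pk}\,r_k^p\le a_k\le E[\norm{P_k}^p]\le r_k^p.
\end{equation*}
Taking $(pk)$th roots and letting $k\to\infty$ proves \eqref{eq:sandwich}. The limit formula now follows from Lemma~\ref{lem:dini}.
\end{proof}

With the main theorem proved, we turn to the corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:stability}]
If 1) holds, Proposition~\ref{prop:aas} lets us choose $\gamma$ with $\hat\rho(\cM)<\gamma<1$. Then $r_k=O(\gamma^k)$, and 2) follows because $|P_kx|\le d\,r_k|x|$ almost surely.

Conversely, $\norm{P_k}^p\le\sum_j|P_ke_j|^p$ for the standard basis $e_1,\dotsc,e_d$. Thus 2) gives $\rho_{p,\mu}\le\gamma$ for every positive integer $p$. By Theorem~\ref{thm:main} we have $\hat\rho(\cM)\le\gamma<1$, and Proposition~\ref{prop:aas} gives 1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kronecker}]
Let $T=E[A^{\otimes p}]$. By Theorem~\ref{thm:main} it is enough to show that $\rho(T)^{1/p}\le\rho_{p,\mu}$, with equality if $p$ is even or $\cM$ preserves a proper cone $K$. This is known \cite{Protasov,BN,OM13}, and we include the argument.

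By independence $T^k=E[P_k^{\otimes p}]$, so $\norm{T^k}\le E[\norm{P_k}^p]$. Gelfand's formula $\rho(T)=\lim_k\norm{T^k}^{1/k}$ gives the inequality.

In the two special cases there are bases $(u_i)$ and $(v_j)$ of $\R^d$ such that $(u_i^\top P_kv_j)^p\ge0$ almost surely for all $i,j,k$. Any bases will do for even $p$, and in the cone case we take $u_i\in K^*$ and $v_j\in K$. By the equivalence of norms,
\begin{align*}
E[\norm{P_k}^p]&\le C\sum_{i,j}E[(u_i^\top P_kv_j)^p]\\
&=C\sum_{i,j}(u_i^{\otimes p})^\top T^kv_j^{\otimes p}\le C'\norm{T^k},
\end{align*}
where $C$ and $C'$ do not depend on $k$. Hence $\rho_{p,\mu}\le\rho(T)^{1/p}$.
\end{proof}

Lemma~\ref{lem:dini} takes the place of a lemma stated without proof in \cite[Sec.~IV]{OM}. That lemma asserts, under the assumptions of \cite{OM} with invariant cone $K$, that for each $\epsilon>0$
\begin{equation}\label{eq:order}
\inf_{M\in\cM}\mu\bigl(\{X:(X-(1-\epsilon)M)K\subset K\}\bigr)>0.
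\end{equation}
In \cite[Sec.~4.1]{OM14} this property is left open and is bypassed by approximation. The next example shows that it can fail, so the short argument of \cite{OM} cannot be completed by supplying the omitted proof.

\begin{example}
Let $K=\{x\in\R^3:x_1,x_3\ge0,\ x_1x_3\ge x_2^2\}$ and $v=(1,0,0)^\top\in K$. Let $U$ be the open set of matrices $X$ that map $K\setminus\{0\}$ into the interior of $K$ and satisfy $\norm{X}<2$ and $Xv-v/2\notin K$. For $0<t\le1$ the rank-one matrix
\begin{equation*}
X_t=(1,t,3t^2/2)^\top(1,0,1)
\end{equation*}
belongs to $U$. Indeed, $x_1+x_3>0$ on $K\setminus\{0\}$, the vector $(1,t,3t^2/2)^\top$ is interior to $K$, and $(1/2,t,3t^2/2)^\top\notin K$.

Let $\mu$ be the normalized Lebesgue measure on $U$. It has no singular part, and its support $\cM=\overline U$ preserves $K$ and contains $M=\lim_{t\to0}X_t$. Since $Mv=v$, no $X\in U$ satisfies $(X-M/2)v\in K$. Thus \eqref{eq:order} fails for $\epsilon=1/2$.
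\end{example}

\section{Rate of Convergence}\label{sec:rate}

By \eqref{eq:sandwich}, any lower bound on $c_p$ is an error bound for the limit formula. If $\mu$ is uniform on $N$ matrices, then $c_p\ge N^{-1/p}$, and we recover the classical estimate \cite{Protasov,BN}. The next corollary allows an infinite support.

\begin{corollary}\label{cor:rate}
Let $\mu$ have compact support $\cM$. Suppose that there are $b\in(0,1]$ and $s\ge0$ such that
\begin{equation*}
\mu(\{X:\norm{X-M}\le r\})\ge b\,r^s
\end{equation*}
for all $M\in\cM$ and $0<r\le1$. Then there is $L\ge1$, depending only on $\cM$, such that for all $p\ge1$
\begin{equation*}
0\le\hat\rho(\cM)-\rho_{p,\mu}\le\frac{1+\log(1/b)+s\log(Lp)}{p}\,\hat\rho(\cM).
\end{equation*}
\end{corollary}

\begin{proof}
Let $W$ be the linear span of $\cM$. Since $\norm{\cdot}_\infty$ is a norm on the dual of $W$, there is $L\ge1$ with $|f(X)|\le L\norm{f}_\infty\norm{X}$ for all linear $f$ and all $X\in W$. Suppose that $\norm{f}_\infty=1$ and pick $M\in\cM$ with $|f(M)|=1$. Then $|f(X)|\ge1-1/p$ whenever $X\in\cM$ and $\norm{X-M}\le1/(Lp)$. Hence
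\begin{equation*}
c_p\ge(1-1/p)\bigl(b\,(Lp)^{-s}\bigr)^{1/p}.
\end{equation*}
Now apply \eqref{eq:sandwich} and the inequality $(1-y)e^{-z}\ge1-y-z$, valid for $0\le y\le1$ and $z\ge0$.
\end{proof}

\begin{example}
Let $d=1$ and let $\mu$ be uniform on $[0,1]$, so that we may take $b=s=1$. Here $\hat\rho(\cM)=1$ and $\rho_{p,\mu}=c_p=(p+1)^{-1/p}$. The lower bound in \eqref{eq:sandwich} is therefore an equality for every $p$. The error is asymptotic to $(\log p)/p$, which matches the leading term in Corollary~\ref{cor:rate}.
\end{example}

\section{Conclusion}

We gave a short proof that the $p$-radius of any compactly supported matrix distribution converges to the joint spectral radius of its support. The problem for products of arbitrary length was reduced to a comparison of two norms on the linear functionals of a single matrix. The same comparison gave a rate of convergence under a lower bound on the measure of small balls.

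\begin{thebibliography}{99}

\bibitem{OM} M.~Ogura and C.~F. Martin, ``On the mean stability of a class of switched linear systems,'' arXiv:1409.6032, 2014.

\bibitem{OM14} M.~Ogura and C.~F. Martin, ``A limit formula for joint spectral radius with $p$-radius of probability distributions,'' \emph{Linear Algebra Appl.}, vol.~458, 2014. Numbering as in arXiv:1401.3026.

\bibitem{Morris} I.~D. Morris, ``An inequality for the matrix pressure function and applications,'' \emph{Adv. Math.}, vol.~302, 2016. Numbering as in arXiv:1507.00642.

\bibitem{Protasov} V.~Yu. Protasov, ``The generalized joint spectral radius. A geometric approach,'' \emph{Izv. Math.}, vol.~61, 1997.

\bibitem{OM13} M.~Ogura and C.~F. Martin, ``Generalized joint spectral radius and stability of switching systems,'' \emph{Linear Algebra Appl.}, vol.~439, 2013.

\bibitem{Jungers} R.~M. Jungers, \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

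\bibitem{BN} V.~D. Blondel and Yu.~Nesterov, ``Computationally efficient approximations of the joint spectral radius,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~27, 2005.

\bibitem{GL} Y.~Guivarc'h and \'E.~Le~Page, ``Simplicit\'e de spectres de Lyapounov et propri\'et\'e d'isolation spectrale pour une famille d'op\'erateurs de transfert sur l'espace projectif,'' in \emph{Random Walks and Geometry}. De Gruyter, 2004. See the discussion in \cite[Sec.~2.3]{Morris}.

\bibitem{Bochi} J.~Bochi, ``Inequalities for numerical invariants of sets of matrices,'' \emph{Linear Algebra Appl.}, vol.~368, 2003.

\bibitem{Barvinok} A.~Barvinok, ``Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits,'' \emph{Found. Comput. Math.}, vol.~2, 2002.

\bibitem{Bonami} A.~Bonami, ``\'Etude des coefficients de Fourier des fonctions de $L^p(G)$,'' \emph{Ann. Inst. Fourier}, vol.~20, 1970.

\bibitem{BW} M.~A. Berger and Y.~Wang, ``Bounded semigroups of matrices,'' \emph{Linear Algebra Appl.}, vol.~166, 1992.

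\bibitem{XX} J.~Xu and M.~Xiao, ``A characterization of the generalized spectral radius with Kronecker powers,'' \emph{Automatica}, vol.~47, 2011.

\end{thebibliography}

\end{document}
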